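# Indexability and the Whittle Index for Remote Estimation of Gauss-Markov Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun showed that scheduling samples of scalar Gauss-Markov sources over channels with i.i.d. transmission times is an indexable restless bandit problem, and they found its Whittle index. We give a short, self-contained proof of both theorems in their model. It covers stable, Wiener, and unstable sources, and every transmission time distribution with positive finite mean for which some policy has finite cost. The proof has two steps. A telescoping sum shows that the independent delivery delays can be replaced by one common delay without changing the mean-squared error. Itô's formula, applied to an explicit bounded function, then gives for each threshold an activation cost at which that threshold is optimal. This cost increases with the threshold and is the Whittle index. No optimal stopping theory or fractional programming is used, and competing policies need not be regenerative.

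**Index Terms:** remote estimation, Gauss-Markov process, restless bandit, Whittle index, threshold sampling.

## I. Introduction

A monitor that tracks many random signals through a few channels must decide which signal to refresh, and when. Whittle's rule [9] attaches to each signal the price at which a transmission is just worthwhile, and serves the signals with the highest prices. The rule requires *indexability*: raising the price of a channel can only enlarge the set of states in which it is best to wait.

Ornee and Sun [1] studied this question for independent sources

$$dX_{n,t}=\theta_n(\mu_n-X_{n,t})\,dt+\sigma_n\,dW_{n,t},\qquad \theta_n\in\mathbb R,\ \sigma_n>0, \tag{1}$$

whose samples have i.i.d. transmission times. Their main results are indexability [1, Theorem 1] and an exact index formula [1, Theorem 2].

Their proof eliminates stale samples, restricts to regenerative policies, and uses Dinkelbach's method to obtain one optimal stopping problem per sample. It solves the associated free-boundary problem with hypergeometric functions, and verifies the solution with lemmas from [3] and the theory of excessive functions. It then follows an implicit root and inverse special functions as the price varies.

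We start instead from a threshold and write down its price. The only condition added to the model of [1] is that some policy has finite cost. This is condition (6) below, which the formulas of [1] also need. The contributions are as follows.

- We prove an exact identity, valid for every causal policy and every finite horizon, that removes the delivery delay from the estimation cost (Lemma 3).
- We compare a threshold policy with all causal policies by one application of Itô's formula (Lemma 4). The same calculation covers stale samples, non-regenerative policies, and every sign of $\theta_n$.
- We obtain the index as an increasing term minus a nonincreasing term. Indexability and the formula of [1] follow (Theorems 1 and 2). All real activation costs are covered, including very negative ones for which the threshold formula of [1] is undefined.

The signal-agnostic problem and the numerical evaluation in [1] are not treated here.

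## II. Related Work

Threshold sampling over a channel with random delay was proved optimal for the Wiener process in [2] and for the stable Ornstein-Uhlenbeck (OU) process in [3]. The paper [1] extends that method to unstable sources and activation costs. We know of no other proof of its two theorems. These works evaluate the cost of a cycle using the independence of the next transmission time, and our Lemma 2 is a variant of that calculation.

The closest precedent for Lemma 3 is due to Chen et al. [4, Lemma 1]. For a stable OU source and stationary policies, they cut time at the sampling instants and express the long-run error through the errors at those instants. They then solve an optimal stopping problem. Looking one transmission time ahead also underlies the age-optimal sampler of Sun and Cyr [5].

For systems without delay, verification by a bounded function was developed by Henningsson [6]; see also [7, Theorems 2 and 3]. We borrow this idea. Up to sign, our $H_v$ is the scalar delay-free value function, and for a Wiener source it is the quartic found there. What we add is that the same function settles the problem with random transmission times. A different route to threshold optimality, through majorization, appears in [8].

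Computing an index from threshold policies and then checking its monotonicity is a standard plan for restless bandits [9]. A general framework for real state spaces is given in [10]. We use no theorem from [1]–[10].

## III. Model and Formulation

### A. System Model

There are $N$ sources obeying (1) and $L$ channels. We describe one source and omit the subscript $n$.

Sample $i$ is taken at time $S_i$, enters a channel at time $G_i\ge S_i$, and is delivered at time $D_i=G_i+Y_i$. We require $S_i\le S_{i+1}$ and $D_i\le G_{i+1}$, and we set $S_0=G_0=0$. Infinite times are allowed. The $Y_i\ge0$ are i.i.d. and independent of $W$. The symbol $Y$ denotes a further copy, independent of everything else, and $0<\mathbb E[Y]<\infty$. The indicator $c(t)$ equals $1$ on the intervals $[G_i,D_i)$ and $0$ elsewhere.

A policy is *causal* if $S_i$ and $G_i$ are stopping times of the filtration of $W$, enlarged at time zero by $Y_0,\dots,Y_{i-1}$ and by an independent random seed. We use two consequences.

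- **(C1)** $Y_i$ is independent of $(W,S_0,G_0,\dots,S_i,G_i)$.
- **(C2)** All $S_i$ and $G_i$ are stopping times of the filtration $(\mathcal F_t)$ of $W$ enlarged at time zero by the seed and all the $Y_j$. The process $W$ is a Wiener process in this filtration.

### B. Estimator

As in [1], the estimator extrapolates the last delivered sample and draws no inference from silence:

$$\hat X_t=\mu+(X_{S_i}-\mu)e^{-\theta(t-S_i)},\qquad t\in[D_i,D_{i+1}).$$

Before $D_0$ we use the same formula with $i=0$. Put

$$O_{s,t}=\sigma\int_s^te^{-\theta(t-u)}dW_u,\qquad O_t=O_{0,t},\qquad q(t)=\mathbb E[O_t^2]=\sigma^2\int_0^te^{-2\theta u}du. \tag{2}$$

The error $\varepsilon(t)=X_t-\hat X_t$ equals $O_{S_i,t}$ on $[D_i,D_{i+1})$. For $s\le u\le t$,

$$O_{s,t}=e^{-\theta(t-u)}O_{s,u}+O_{u,t}. \tag{3}$$

By the strong Markov property, after a finite stopping time $\tau$ the process $(O_{\tau,\tau+t})_{t\ge0}$ is a copy of $O$, independent of $\mathcal F_\tau$. The generator of $O$ is $\mathcal Lf=\frac{\sigma^2}{2}f''-\theta xf'$.

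### C. Problem Formulation

Given weights $w_n>0$, the scheduler minimizes

$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^Nw_n\,\mathbb E\int_0^T\varepsilon_n^2(t)\,dt\qquad\text{subject to}\quad\sum_{n=1}^Nc_n(t)\le L\ \text{ for all }t. \tag{4}$$

For each source, define

$$a=\mathbb E[e^{-2\theta Y}],\qquad m=\mathbb E[q(Y)],\qquad M=\mathbb E\int_0^Yq(t)\,dt. \tag{5}$$

We assume

$$M<\infty. \tag{6}$$

This is automatic if $\theta>0$. It means $\mathbb E[Y^2]<\infty$ if $\theta=0$, and $a<\infty$ if $\theta<0$. In each case $a$ and $m$ are finite. Nothing is lost by (6): when it fails, every policy has infinite cost (Appendix D).

## IV. Main Results

### A. The Per-Bandit Problem

Following [1] and [11], add $L$ dummy bandits with zero error, so that the constraint in (4) becomes an equality. Whittle's relaxation replaces this constraint by an activation cost $\lambda\in\mathbb R$ per unit of channel time. Each source then separately minimizes

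$$J_\lambda(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\int_0^T\big(w\varepsilon^2(t)+\lambda c(t)\big)\,dt \tag{7}$$

over causal policies $\pi$. A dummy bandit pays only the activation cost.

For $v\ge0$, the *threshold policy* $\pi_v$ is

$$S_{i+1}=G_{i+1}=\inf\{t\ge D_i:\ |O_{S_i,t}|\ge v\}.$$

Its cycles between sampling times are i.i.d., with length distributed as

$$\tau_v=\inf\{t\ge Y_0:\ |O_t|\ge v\}.$$

We have $\mathbb E[\tau_v]<\infty$, because the mean exit time of $O$ from a bounded interval is bounded in the starting point.

### B. Indexability

The state of a source is $(\varepsilon,\gamma)$, where $\gamma$ is the elapsed time of the current transmission, and $\gamma=0$ if there is none. Only the passive action is available when $\gamma>0$.

Let $\Psi(\lambda)$ be the set of states in which the optimal solution of (7) is passive. As in [1], this set is read from the optimal threshold policy. Proposition 1 shows that this policy exists and is unique.

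**Definition 1.** A bandit is *indexable* if $\lambda_1\le\lambda_2$ implies $\Psi(\lambda_1)\subseteq\Psi(\lambda_2)$. Problem (4) is indexable if all its bandits, including the dummy bandits, are indexable.

Let $\rho(u)=e^{-\theta u^2/\sigma^2}$. For $v\ge0$, define

$$g(v)=\frac{\int_0^vu^2\rho(u)\,du}{\int_0^v\rho(u)\,du},\qquad k(v)=\frac{2\int_0^v\rho(u)\,du}{\sigma^2\rho(v)},\qquad h(v)=m+a\,g(v),$$

with $g(0)=0$. We use one function supported inside the threshold and one supported outside it:

$$H_v(x)=\int_{|x|\wedge v}^{v}\big(g(v)-g(u)\big)k(u)\,du,\qquad r_v(x)=\big(x^2-g(v)\big)\mathbf 1\{|x|\ge v\}. \tag{8}$$

For example, when $\theta=0$ we have $g(v)=v^2/3$ and $H_v(x)=((v^2-x^2)^+)^2/(6\sigma^2)$. The price attached to the threshold $v$ is

$$I(v)=\frac{wa}{\mathbb E[Y]}\,\Lambda(v),\qquad\text{where}\quad \Lambda(v)=H_v(0)-\mathbb E\int_0^Yr_v(O_t)\,dt. \tag{9}$$

To compare with [1], we also need its functions

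$$Q(x)=\frac{e^{x^2}}{x}\int_0^xe^{-t^2}dt,\qquad K(x)=\frac{e^{-x^2}}{x}\int_0^xe^{t^2}dt,\qquad Q(0)=K(0)=1.$$

**Lemma 1.** *Under (6), the following hold.*

*(a) The function $g$ is continuous and strictly increasing, $0\le g(v)\le v^2$, and*

$$h(v)=\begin{cases}\dfrac{\sigma^2}{2\theta}\Big(1-\dfrac{\mathbb E[e^{-2\theta Y}]}{Q(\sqrt\theta\,v/\sigma)}\Big),&\theta>0,\\[3mm] \dfrac{v^2}{3}+\sigma^2\mathbb E[Y],&\theta=0,\\[3mm] \dfrac{\sigma^2}{2\theta}\Big(1-\dfrac{\mathbb E[e^{-2\theta Y}]}{K(\sqrt{-\theta}\,v/\sigma)}\Big),&\theta<0.\end{cases} \tag{10}$$

*(b) The function $H_v$ has a bounded Lipschitz derivative, $0\le H_v\le H_v(0)$, and*

$$x^2=g(v)+\mathcal LH_v(x)+r_v(x),\qquad |x|\ne v. \tag{11}$$

*(c) The function $I$ is continuous and strictly increasing, $I(0)=-waM/\mathbb E[Y]<0$, and $I(v)\to\infty$ as $v\to\infty$.*

*Proof.* See Appendix A. ∎

By (c), the threshold $v(\lambda)=I^{-1}(\max\{\lambda,I(0)\})$ is defined for every real $\lambda$.

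**Proposition 1.** *Under (6), for every $\lambda\in\mathbb R$ the policy $\pi_{v(\lambda)}$ minimizes (7) over all causal policies, and no other threshold policy does. The minimum is*

$$\beta(\lambda)=w\,h(v(\lambda))+\min\{0,\lambda-I(0)\}. \tag{12}$$

*Proof.* See Appendix B. ∎

**Theorem 1** ([1, Theorem 1]). *If every source satisfies (6), then problem (4) is indexable.*

*Proof.* By Lemma 1(c), $|\varepsilon|<v(\lambda)$ if and only if $I(|\varepsilon|)<\lambda$. Proposition 1 therefore gives

$$\Psi(\lambda)=\{(\varepsilon,\gamma):\ \gamma>0\ \text{ or }\ I(|\varepsilon|)<\lambda\}, \tag{13}$$

and this set grows with $\lambda$. A dummy bandit is active for $\lambda<0$ and passive for $\lambda>0$, so it is indexable however the tie at $\lambda=0$ is broken. ∎

### C. Whittle Index

**Definition 2.** The *Whittle index* of an indexable bandit is $\alpha(\varepsilon,\gamma)=\inf\{\lambda:(\varepsilon,\gamma)\in\Psi(\lambda)\}$.

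The formula in [1] involves two means under $\pi_v$, neither of which depends on $i$:

$$\ell(v)=\mathbb E[D_{i+1}-D_i],\qquad C(v)=\mathbb E\int_{D_i}^{D_{i+1}}\varepsilon^2(t)\,dt.$$

**Lemma 2.** *Under (6), $\ell(v)=\mathbb E[\tau_v]$ and $C(v)=h(v)\ell(v)-a\Lambda(v)$.*

*Proof.* See Appendix C. ∎

**Theorem 2** ([1, Theorem 2]). *Under (6), the Whittle index of a source is as follows.*

*(a) If $\gamma=0$, then, with $h$ given by (10),*

$$\alpha(\varepsilon,0)=I(|\varepsilon|)=\frac{w}{\mathbb E[Y]}\Big\{\ell(|\varepsilon|)\,h(|\varepsilon|)-C(|\varepsilon|)\Big\}. \tag{14}$$

*(b) If $\gamma>0$, then $\alpha(\varepsilon,\gamma)=-\infty$.*

*Proof.* Part (b) and the first equality in (14) follow from (13). The second equality is Lemma 2. ∎

At the cost $\lambda=\alpha(\varepsilon,0)$ the optimal threshold is $|\varepsilon|$. The delivery times in (14) are therefore those denoted $D_{n,i}(\varepsilon)$ in [1], and the three cases of (10) give exactly the three formulas of [1, Theorem 2].

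### D. Threshold Sampling and Index Scheduling

The description of the threshold by a root equation [1, Proposition 1] also follows. For $\beta<w\sup h$, put $u_\beta=h^{-1}(\max\{\beta/w,m\})$.

**Corollary 1.** *Under (6), the optimal cost $\beta(\lambda)$ is the unique root of*

$$wC(u_\beta)-\beta\,\ell(u_\beta)+\lambda\,\mathbb E[Y]=0,$$

*and $u_{\beta(\lambda)}=v(\lambda)$. If $N=L=1$, it is optimal in (4) to sample as soon as the Whittle index is nonnegative.*

*Proof.* By Lemma 2 and $\ell(0)=\mathbb E[Y]$, the left side equals

$$\mathbb E[Y]\big\{(wm-\beta)^++\lambda-I(u_\beta)\big\}.$$

This is strictly decreasing in $\beta$. At the value (12), $u_\beta=v(\lambda)$ and the expression vanishes. The last assertion is Proposition 1 and (13) at $\lambda=0$. ∎

The threshold printed in [1] is $h^{-1}(\beta/w)$. It is undefined when $\beta(\lambda)<wm$, that is, when $\lambda<I(0)$. In that range the zero-wait policy $\pi_0$ is optimal.

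## V. Conclusion

Whenever finite cost is attainable, the indexability theorem and index formula of [1] follow from a telescoping sum and the decomposition (11). The first turns the delivery delays into a time shift. The second shows that the threshold $v$ is optimal at the price $I(v)$, whose monotonicity can be read from its definition.

## Appendix A. Proof of Lemma 1

(a) For $v>0$, $g(v)$ is a weighted mean of $u^2$ over $[0,v]$. Hence $0<g(v)<v^2$, and

$$g'(v)=\frac{(v^2-g(v))\rho(v)}{\int_0^v\rho}>0.$$

For $\theta=0$, (10) is immediate. For $\theta\ne0$, integrating $(u\rho)'=\rho-2\theta u^2\rho/\sigma^2$ gives

$$g(v)=\frac{\sigma^2}{2\theta}\Big(1-\frac{v\rho(v)}{\int_0^v\rho}\Big). \tag{15}$$

By a change of variable, $\int_0^v\rho\,/(v\rho(v))$ equals $Q(\sqrt\theta\,v/\sigma)$ if $\theta>0$, and $K(\sqrt{-\theta}\,v/\sigma)$ if $\theta<0$. Since $m=\sigma^2(1-a)/(2\theta)$, we obtain (10).

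(b) The integrand in (8) is nonnegative, so $0\le H_v\le H_v(0)$. For $|x|<v$,

$$\frac{\sigma^2}{2}\rho(x)H_v'(x)=\int_0^x\big(u^2-g(v)\big)\rho(u)\,du.$$

The right side vanishes at $x=\pm v$, and $H_v=0$ outside $(-v,v)$. Thus $H_v'$ is bounded and Lipschitz. Since $\mathcal Lf=\frac{\sigma^2}{2\rho}(\rho f')'$, differentiating gives (11).

(c) Because $g$ is strictly increasing, $H_v(0)$ is strictly increasing in $v$, while $r_v(x)\in[0,x^2]$ is nonincreasing in $v$. So $\Lambda$ is strictly increasing, and $\Lambda(0)=-M$. Continuity follows by dominated convergence from (6), since $O_t$ has no atoms for $t>0$.

As $\Lambda(v)\ge H_v(0)-M$, it remains to show that $H_v(0)\to\infty$. Fix $u>0$ and let $v\to\infty$.

- If $\theta\le0$, then $\rho$ is nondecreasing on $[0,v]$, so at least half its mass lies in $[v/2,v]$. Hence $g(v)\ge v^2/8$, and $(g(v)-g(u))k(u)$ increases to $\infty$.
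- If $\theta>0$, then (15) shows that $(g(v)-g(u))k(u)$ increases to $u/\theta$.

Neither limit is integrable on $(0,\infty)$, so monotone convergence finishes the proof. ∎

## Appendix B. Proof of Proposition 1

Fix a causal policy. Let $z(t)=O_{S_i,t}$ for $t\in[G_i,G_{i+1})$. This would be the error if each sample arrived as soon as it was sent. Put

$$A(T)=\mathbb E\int_0^Tz^2(t)\,dt,\qquad B(T)=\mathbb E\int_0^Tc(t)\,dt,\qquad \nu(T)=\mathbb E\,\#\{i\ge0:G_i\le T\},$$

and let all three be zero for $T<0$.

### 1) Replacing the delays by a common delay

**Lemma 3.** *For every causal policy and every $T\ge0$, whether or not (6) holds,*

$$\mathbb E\int_0^T\varepsilon^2(t)\,dt=\int_0^T\mathbb E[q(t\wedge Y)]\,dt+\mathbb E\big[e^{-2\theta Y}A(T-Y)\big]. \tag{16}$$

*Proof.* Fix $t$. Deliveries occur in order, so

$$\varepsilon^2(t)=O_t^2+\sum_{i\ge1}\mathbf 1\{G_i+Y_i\le t\}\big(O_{S_i,t}^2-O_{S_{i-1},t}^2\big). \tag{17}$$

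Expectations may be taken term by term. Indeed, $G_i\le t$ implies $S_{i-1}\le S_i\le t$ and the $\mathcal F_0$-event $Y_0+\dots+Y_{i-1}\le t$. By (C2) and the finiteness of the renewal function,

$$\sum_{i\ge1}\mathbb E\big[\mathbf 1\{G_i\le t\}(O_{S_i,t}^2+O_{S_{i-1},t}^2)\big]\le2q(t)\sum_{i\ge1}\mathbb P(Y_0+\dots+Y_{i-1}\le t)<\infty.$$

By (C1), the mean of the $i$th term of (17) is unchanged when $Y_i$ is replaced by $Y$ in its indicator. Make this replacement in every term, using the same $Y$ and leaving all $S_j$ and $G_j$ as they are. The times $G_i+Y$ are still in order, so the sum telescopes again.

Condition on $Y=y$. If $y>t$, the result is $O_t^2$, with mean $q(t)$. If $y\le t$, it is $O_{S_i,t}^2$ for the index $i$ with $G_i\le t-y<G_{i+1}$. By (3), this equals

$$\big(e^{-\theta y}z(t-y)+O_{t-y,t}\big)^2.$$

The variable $O_{t-y,t}$ is centered, has variance $q(y)$, and is independent of $z(t-y)$. Therefore

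$$\mathbb E[\varepsilon^2(t)]=\mathbb E[q(t\wedge Y)]+\mathbb E\big[\mathbf 1\{Y\le t\}\,e^{-2\theta Y}z^2(t-Y)\big].$$

Integrating over $[0,T]$ gives (16). ∎

### 2) Bounding the undelayed error

We use Itô's formula in the following form. It holds for a continuous semimartingale and a function with Lipschitz derivative, with the second derivative understood almost everywhere [12, Theorem VI.1.5 and Corollary VI.1.6].

**Lemma 4.** *Under (6), for every causal policy and every $v\ge0$,*

$$V(T):=A(T)+\frac{\Lambda(v)}{\mathbb E[Y]}B(T)\ \ge\ g(v)\,T+o(T),$$

*with equality under $\pi_v$.*

*Proof.* We first count transmissions. They do not overlap, so those starting in a given interval of length $s$ satisfy $\sum(Y_i\wedge1)\le s+1$. By (C1), their expected number is at most $(s+1)/\mathbb E[Y\wedge1]$. Thus $\nu(T)=O(T)$, and $\nu(T)-\nu(T-s)$ is bounded in $T$ for each fixed $s$. By dominated convergence, every integrable $\phi\ge0$ satisfies

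$$\int_0^\infty\nu(T-s)\phi(s)\,ds=\nu(T)\int_0^\infty\phi(s)\,ds+o(T). \tag{18}$$

Now apply Itô's formula to $H_v(O_{S_i,t})$ on each interval $[G_i,G_{i+1}\wedge T]$ with $G_i\le T$, and add. The stochastic integrals sum to $\sigma\int_0^TH_v'(z(t))\,dW_t$, which has mean zero because $H_v'$ is bounded. By (11),

$$A(T)=g(v)T+\mathbb E\int_0^Tr_v(z(t))\,dt+\mathbb E\sum_{i:\,G_i\le T}\big[H_v(O_{S_i,G_{i+1}\wedge T})-H_v(O_{S_i,G_i})\big].$$

Since $r_v\ge0$ and $0\le H_v\le H_v(0)$,

$$A(T)\ge g(v)T+\mathbb E\int_0^Tc(t)\,r_v(z(t))\,dt-H_v(0)\,\nu(T). \tag{19}$$

Under $\pi_v$ the two sides of (19) differ by at most $H_v(0)$. Indeed, $r_v(z)=0$ whenever $c=0$, every cycle starts at $0$, and every completed cycle ends where $H_v=0$.

It remains to evaluate the integral in (19). Let $f(x)\ge0$ be a nondecreasing function of $|x|$. Then

$$\begin{aligned}\mathbb E\int_0^Tc(t)f(z(t))\,dt&=\int_0^\infty\mathbb P(Y>s)\sum_{i\ge0}\mathbb E\big[\mathbf 1\{G_i\le T-s\}f(O_{S_i,G_i+s})\big]\,ds\\&\ge\int_0^\infty\nu(T-s)\,\mathbb P(Y>s)\,\mathbb E[f(O_s)]\,ds.\end{aligned} \tag{20}$$

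The first line uses (C1). For the second, (3) shows that, given $\mathcal F_{G_i}$, the variable $O_{S_i,G_i+s}$ has the law of $x+O_s$ with $x=e^{-\theta s}O_{S_i,G_i}$. A centered Gaussian law gives the most mass to the centered interval among intervals of a given length (Anderson's inequality in one dimension). Hence $\mathbb E[f(x+O_s)]\ge\mathbb E[f(O_s)]$. Equality holds in (20) if $f$ is constant, or if $S_i=G_i$ for all $i$.

Take $f=1$ and $f=r_v$ in (20), and apply (18):

$$B(T)=\nu(T)\,\mathbb E[Y]+o(T),\qquad \mathbb E\int_0^Tc(t)\,r_v(z(t))\,dt\ge\nu(T)\,\mathbb E\int_0^Yr_v(O_t)\,dt+o(T).$$

The second relation is an equality under $\pi_v$. Substituting both into (19) proves the lemma. ∎

### 3) Optimality

Fix $v\ge0$, and set $V(T)=0$ for $T<0$. We have $\mathbb E[q(t\wedge Y)]\to m$ as $t\to\infty$, and $0\le B(T)-B(T-Y)\le Y\wedge T$. Hence (9), (16), and dominated convergence give

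$$\frac1T\,\mathbb E\int_0^T\big(w\varepsilon^2(t)+I(v)c(t)\big)\,dt=wm+w\,\mathbb E\Big[e^{-2\theta Y}\,\frac{V(T-Y)}{T}\Big]+o(1).$$

The ratio $V(T-Y)/T$ is at least $-|\Lambda(v)|/\mathbb E[Y]$. By Lemma 4 and Fatou's lemma, the lower limit of the right side is at least $w(m+ag(v))=wh(v)$. Under $\pi_v$ the ratio is uniformly bounded for $T\ge1$ and tends to $g(v)$, so the right side tends to $wh(v)$. Thus

$$J_{I(v)}(\pi)\ \ge\ wh(v)=J_{I(v)}(\pi_v)\qquad\text{for every causal }\pi. \tag{21}$$

This proves optimality and (12) for $\lambda\ge I(0)$.

If $\lambda<I(0)$, then $\lambda c(t)\ge I(0)c(t)+\lambda-I(0)$. Equality holds under $\pi_0$, for which $c\equiv1$. So (21) with $v=0$ settles this case too.

### 4) Uniqueness of the threshold

By the renewal-reward theorem, $B(T)/T\to\mathbb E[Y]/\mathbb E[\tau_u]$ under $\pi_u$. Hence $J_\lambda(\pi_u)$ is affine in $\lambda$ with this slope. Distinct thresholds have distinct slopes: if $u<u'$, then $\tau_u\le\tau_{u'}$, strictly on the event $\{|O_{Y_0}|<u'\}$, which has positive probability.

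Suppose that $\pi_u$ is optimal at $\lambda$ and $u\ne v(\lambda)$. Choose $s$ strictly between $u$ and $v(\lambda)$. The nonconstant affine function

$$\lambda'\mapsto J_{\lambda'}(\pi_s)-J_{\lambda'}(\pi_u)$$

is nonnegative at $\lambda$ and at $I(u)$. It is therefore positive at $I(s)$, which lies strictly between them. This contradicts (21) for the threshold $s$. ∎

## Appendix C. Proof of Lemma 2

Take $i=0$ and write $\tau=\tau_v$. Then $D_0=Y_0$ and $D_1=\tau+Y_1$, so $\ell(v)=\mathbb E[\tau]$.

Both $\int_0^{Y_0}O_t^2\,dt$ and $\int_0^{Y_1}O_t^2\,dt$ have the finite mean $M$. Therefore

$$C(v)=\mathbb E\int_{Y_0}^{\tau+Y_1}O_t^2\,dt=\mathbb E\int_{Y_1}^{\tau+Y_1}O_t^2\,dt=\mathbb E\int_0^\tau O_{t+Y_1}^2\,dt=\mathbb E\int_0^\tau\big(m+aO_t^2\big)\,dt.$$

The last step uses (3), the fact that $\{\tau>t\}\in\mathcal F_t$, and the independence of $Y_1$ from $(W,\tau)$.

Finally, $H_v(O_\tau)=0$, and $r_v(O_t)=0$ for $Y_0\le t<\tau$. Since $H_v'$ is bounded and $\mathbb E[\tau]<\infty$, Itô's formula and (11) give

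$$\mathbb E\int_0^\tau O_t^2\,dt=g(v)\,\mathbb E[\tau]-H_v(0)+\mathbb E\int_0^{Y_0}r_v(O_t)\,dt=g(v)\ell(v)-\Lambda(v).$$

Combining the two displays gives $C(v)=h(v)\ell(v)-a\Lambda(v)$. ∎

## Appendix D. Necessity of Condition (6)

Suppose $M=\infty$, which forces $\theta\le0$. Fix any causal policy and any $v\ge0$. The proofs of (11), (16), and (18)–(20) did not use (6), and neither did the bounds $v^2/8\le g(v)\le v^2$.

Since $r_v(x)\ge x^2-v^2$, the function $\phi(s)=\mathbb P(Y>s)\,\mathbb E[r_v(O_s)]$ has infinite integral. Choose a finite $s_0$ with $\int_0^{s_0}\phi\ge H_v(0)$. Then (19), (20), and (18) applied to $\phi\mathbf 1_{[0,s_0]}$ give

$$\liminf_{T\to\infty}\frac{A(T)}{T}\ge g(v)\ge\frac{v^2}{8}.$$

As $v$ is arbitrary, $A(T)/T\to\infty$. By (16) and Fatou's lemma, the time-average squared error tends to infinity. Since $|\lambda c(t)|\le|\lambda|$, we get $J_\lambda(\pi)=\infty$ for every $\lambda$ and every causal policy $\pi$. ∎
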